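\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\UE}{\overline{\rm E}}
\newcommand{\LE}{\underline{\rm E}}
\newcommand{\HA}{{\rm H}_{\alpha}}
\newcommand{\OPT}{{\rm OPT}}

\begin{document}

\title{The approximability of combinatorial optimization\\ with belief functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with 0-1 minimization problems whose linear costs are described by $K$ scenarios and a belief function over them. Solutions are evaluated by the generalized Hurwicz criterion with a pessimism-optimism degree $\alpha>0$. The known approximation ratios grow linearly with~$K$. It is shown that, for spanning trees and for matroid bases in general, the right order is $\sqrt K$. The ratio $\lceil\sqrt K\rceil+1/\alpha$ is attained in polynomial time, while $O(\sqrt K/\log^{3+\epsilon}K)$ is impossible under the randomized Exponential Time Hypothesis. The price of better ratios is also determined under this hypothesis: for every $\sigma\in(0,1/2)$, time $2^{K^{1-2\sigma\pm o(1)}}$ is necessary and sufficient for the ratio $O(K^{\sigma})$, up to a factor polynomial in the input size. The lower bounds extend to the shortest path, assignment and cut problems, and to evidence consisting of a single possibility distribution.
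\end{abstract}
\noindent\textbf{Keywords}: robust optimization, belief function, Hurwicz criterion, approximation algorithm, hardness of approximation

\section{Introduction}

Consider the combinatorial optimization problem
\begin{equation}
\label{nom}
\begin{array}{ll}
\min & \pmb{c}^T\pmb{x}\\
& \pmb{x}\in\mathbb{X}\subseteq\{0,1\}^n,
\end{array}
\end{equation}
in which the cost vector is only known to be one of the nonnegative rational \emph{scenarios} $\pmb{c}_1,\dots,\pmb{c}_K$. Evidence about the true scenario is expressed in the language of Dempster and Shafer~\cite{SH76}. We are given a list $\mathcal{F}$ of nonempty subsets of $[K]=\{1,\dots,K\}$, called \emph{focal sets}, with positive rational masses $m(F)$ that add up to~1. Goerigk, Guillaume, Kasperski and Zieli\'nski~\cite{GGKZ23} proposed to choose a solution by the generalized Hurwicz criterion. This gives the problem of \emph{robust optimization with belief functions}:
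\begin{equation}
\label{robf}
(\text{ROBF})\quad
\min_{\pmb{x}\in\mathbb{X}}\ \HA(\pmb{x})=\sum_{F\in\mathcal{F}}m(F)\Big(\alpha\max_{k\in F}\pmb{c}_k^T\pmb{x}+(1-\alpha)\min_{k\in F}\pmb{c}_k^T\pmb{x}\Big).
\end{equation}
Throughout, the \emph{pessimism-optimism degree} $\alpha\in(0,1]$ is a fixed rational number.

The two extreme kinds of evidence have been studied thoroughly. When the focal sets are singletons, (\ref{robf}) is just~(\ref{nom}) with expected costs. When $[K]$ is the only focal set and $\alpha=1$, it is the min-max problem (see~\cite{KZ16} for a survey). For matroid bases, the latter is approximable within $O(\log K/\log\log K)$~\cite{CVZ10} and hard to approximate within $O(\log^{1-\epsilon}K)$~\cite{KKZ15}. For shortest paths, a polylogarithmic ratio is achievable in quasi-polynomial time~\cite{LXZ24}. Symmetric mass functions lead to ordered weighted averages, for which algorithms based on $p$-norms are available~\cite{BGKZ25}. A different and tractable model, whose focal sets are boxes, was studied in~\cite{VALP23}.

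Much less is known about general evidence. Let $z(\mathcal{F})$ be the size of a largest focal set. By solving~(\ref{nom}) once with averaged costs, one gets the ratio $z(\mathcal{F})\max\{1,(1-\alpha)/\alpha\}$~\cite{GGKZ23}; the case $\alpha=1$ goes back to~\cite{DGR20}. This bound can be linear in $K$, exponentially worse than the bound for the min-max problem. It is thus natural to ask whether partial knowledge is really harder to handle than complete ignorance, and by how much.

We answer this question for matroids, and in particular for the spanning tree and representatives selection problems. In the following summary, $|I|$ is the size of the instance, $\sigma\in(0,1/2)$, and $\epsilon>0$ is arbitrarily small. The negative results assume the randomized Exponential Time Hypothesis.
\begin{itemize}
\item In polynomial time, the ratio $\lceil\sqrt K\rceil+1/\alpha$ can be achieved (Theorem~\ref{thmmat}), and the ratio $O(\sqrt K/\log^{3+\epsilon}K)$ cannot (Theorem~\ref{thmpoly}).
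\item The ratio $O(K^{\sigma})$ can be achieved in time $2^{O(K^{1-2\sigma}\log^3K)}|I|^{O(1)}$ (Corollary~\ref{cormat}), and cannot be achieved in time $|I|^{O(K^{1-2\sigma-\epsilon})}$ (Theorem~\ref{thmtime}).
\end{itemize}
Both lower bounds hold for 0-1 costs and disjoint focal sets of equal mass. They also apply to the shortest path, assignment and minimum $s$-$t$ cut problems. A trade-off of a similar shape is known for the maximum independent set problem~\cite{CLN13}.

Our hard instances come from Red-Blue Set Cover~\cite{CDKM00}, which is the minimum monotone satisfying assignment problem of depth three. That problem is NP-hard to approximate within almost polynomial factors~\cite{DS04}, and within a polynomial factor it is hard under the Dense-versus-Random conjecture~\cite{CMV23}; see~\cite{GLRZ26} for parameterized versions. To reach $\sqrt K$, we need a gap that is nearly linear in the numbers of red and blue elements simultaneously. To obtain the trade-off, we must also control how often a good solution uses each red element. The construction borrows two ideas from derandomization. One is the use of dispersers to enlarge the gap for monotone circuits, due to Umans~\cite{U99}. The other is the reconstruction of a polynomial from its restrictions to axis-parallel lines, due to Miltersen and Vinodchandran~\cite{MV05}, who also combine it with dispersers. Gutfreund, Shaltiel and Ta-Shma~\cite{GST03} observed that this reconstruction commits even a dishonest prover to one function. On the algorithmic side, we use the standard tools of pruning expensive elements and pipage rounding~\cite{CCPV11,HO14}, together with the weights $v_k$ from~\cite{GGKZ23}.

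The rest of the paper has the following structure. Section~\ref{secpre} fixes the notation and the complexity assumptions. The lower bounds are proved in Section~\ref{sechard}, and the algorithms are constructed in Section~\ref{secalg}. Section~\ref{secpos} transfers the results to the possibilistic model.

\section{Belief functions and the ROBF problem}
\label{secpre}

Let $c_{ke}$ be the cost of element $e\in[n]$ under scenario $k$. Write $y_k(\pmb{x})=\pmb{c}_k^T\pmb{x}$ and $\pmb{y}(\pmb{x})=(y_k(\pmb{x}))_{k\in[K]}$. For $\pmb{y}\in\mathbb{R}_+^K$, put
$$
\UE(\pmb{y})=\sum_{F\in\mathcal{F}}m(F)\max_{k\in F}y_k,\qquad
\LE(\pmb{y})=\sum_{F\in\mathcal{F}}m(F)\min_{k\in F}y_k .
$$
These are the largest and the smallest expectation of $\pmb{y}$ over the probability distributions compatible with the belief function (see~\cite{TD19}). Since $0\leq\LE\leq\UE$, we have
\begin{equation}
\label{sandw}
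\alpha\,\UE(\pmb{y}(\pmb{x}))\leq\HA(\pmb{x})\leq\UE(\pmb{y}(\pmb{x})).
\end{equation}
The \emph{plausibility} of scenario $k$ is $v_k=\sum_{F\ni k}m(F)$. Scenarios with $v_k=0$ do not affect~(\ref{robf}), so we assume that there are none. Clearly,
\begin{equation}
\label{plaus}
v_ky_k\leq\UE(\pmb{y}),\qquad k\in[K].
\end{equation}
The optimal value of~(\ref{robf}) is denoted by $\OPT$. A randomized approximation algorithm is required to meet its ratio with probability at least $2/3$.

We call~(\ref{nom}) a \emph{matroidal problem} if $\mathbb{X}$ consists of the characteristic vectors of the bases of a matroid with a polynomial independence test. Besides \textsc{Spanning Tree}, two examples will be used. In \textsc{Representatives Selection}, the elements are partitioned into groups and one element of each group must be chosen. In \textsc{Selection}, any set of elements of a prescribed cardinality is feasible.

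The \emph{randomized Exponential Time Hypothesis} (rETH) implies, by the sparsification lemma~\cite{IPZ01}, that no bounded-error randomized algorithm decides 3-SAT with $n_0$ clauses in time $2^{o(n_0)}$. We also need the PCP theorem of nearly linear size~\cite{D07}, in the following form. There is a constant $\zeta>0$ and a polynomial algorithm that turns a 3-CNF formula with $n_0$ clauses into a 3-CNF formula $\psi$ with at most $\nu$ variables and at most $\nu$ clauses, where $n_0\leq\nu\leq n_0(\log n_0)^{O(1)}$. If the input is satisfiable, then so is $\psi$. Otherwise $\psi$ is \emph{far}, which means that every truth assignment violates at least a fraction $\zeta$ of its clauses. Hence, under rETH, satisfiable formulas cannot be distinguished from far ones in randomized time $2^{O(\nu^{1-\eta})}$ for any $\eta>0$.

\section{Hardness of approximating the ROBF problem}
\label{sechard}

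All our hard instances have the same form. Let $\mathcal{S}_1,\dots,\mathcal{S}_M$ be nonempty families of nonempty subsets of $[N]$, and let $h$ be a divisor of $M$. Split $[M]$ into consecutive blocks $G_1,\dots,G_{M/h}$ of size $h$.
\begin{itemize}
\item The elements are the pairs $(g,S)$ with $g\in[M]$ and $S\in\mathcal{S}_g$. The elements with the same $g$ form a group.
\item The scenarios are the pairs $(u,j)\in[N]\times[M/h]$, so $K=NM/h$. Under $(u,j)$, the element $(g,S)$ costs~1 if $u\in S$ and $g\in G_j$, and costs~0 otherwise.
\item The focal sets are $F_u=\{u\}\times[M/h]$, $u\in[N]$, and each has mass $1/N$.
\end{itemize}
For a set of elements with characteristic vector $\pmb{x}$, define
\begin{equation}
\label{defw}
W(\pmb{x})=N\cdot\UE(\pmb{y}(\pmb{x}))=\sum_{u\in[N]}\max_{j}y_{(u,j)}(\pmb{x}).
\end{equation}
Notice that $W(\pmb{x})$ is at least the size of the union of the chosen sets $S$.

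The next lemma is the core of both lower bounds. Its essential feature is that $s$ does not depend on $N$, and $B$ depends only polylogarithmically on $N$.

\begin{lem}
\label{lemmain}
Fix an integer $d\geq2$. Let $\psi$ be a 3-CNF formula with at most $\nu$ variables and at most $\nu$ clauses. Let $D_1,D,r,M$ be positive integers and $N=2^r$, where
$$\nu\leq D_1D^{d-1}\leq2^d\nu,\qquad r\geq4,\qquad N\leq M\leq N^2 .$$
There are numbers
$$s=O(\nu\log\nu),\qquad B=O\big((r^{d-1}D_1+r^{2d-2}D)\log\nu\big)$$
and a randomized algorithm, running in time $(\nu N2^B)^{O(1)}$, which builds families $\mathcal{S}_1,\dots,\mathcal{S}_M$ with the following properties.
\begin{enumerate}
\item[(i)] If $\psi$ is satisfiable, then one element can be chosen from each group so that the resulting vector $\pmb{x}$ satisfies $\E[W(\pmb{x})]\leq s\ln M+2hB$ for every divisor $h$ of $M$. For $h=1$, it always satisfies $W(\pmb{x})\leq s$.
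\item[(ii)] If $\psi$ is far, then with probability at least $0.9$ any $N$ sets taken from $N$ distinct families have a union of size greater than $N/2$.
\end{enumerate}
\end{lem}

It may help to think of the case $d=2$ first. A truth assignment is then encoded as a matrix, and each possible row or column is represented by a small random subset of $[N]$. Half of $[N]$ can contain the subsets of only about $N$ rows and columns. A few random positions tell these rows apart, so the contents of a few random columns determine a whole truth assignment. This leaves so few assignments that a small random sample of clauses refutes all of them.

\begin{proof}
\emph{Construction.} Put $D_2=\dots=D_d=D$. Choose a prime $q$ with $2\max_iD_i<q\leq4\max_iD_i$, and regard each $[2D_i]$ as a subset of the field $\mathbb{F}_q$. Let $\Gamma=[2D_1]\times\dots\times[2D_d]$. An \emph{$i$-line} is a subset of $\Gamma$ obtained by fixing all coordinates except the $i$th, which we mark by~$*$. Identify the variables of $\psi$ with distinct points of $[D_1]\times\dots\times[D_d]$.

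An \emph{$i$-label} is a pair $(i,p)$, where $p$ is a univariate polynomial over $\mathbb{F}_q$ of degree less than $D_i$. When attached to an $i$-line, it gives the value $p(b_i)$ to each point $\pmb{b}$ of that line. There are $q^{D_i}$ such labels. Let
$$w_i=\lceil\log_2(8dq^{D_i})\rceil=O(D_i\log\nu).$$
Independently for every $i$ and every $i$-label $\lambda$, let $\phi(\lambda)$ be the set of outcomes of $w_i$ independent uniform draws from $[N]$.

Put $t=6r$ and $R=\lceil r(t^{d-1}+4)/\zeta\rceil$. A \emph{test} consists of $R$ clauses of $\psi$ and of sets $A_2,\dots,A_d$. The clauses are drawn uniformly, $A_i$ is the set of outcomes of $t$ uniform draws from $[2D_i]$, and all draws are independent. For each variable $\pmb{b}$ occurring in the drawn clauses and each $i\in[d]$, the test \emph{opens} the $i$-lines
\begin{equation}
\label{lines}
(b_1,\dots,b_{i-1},*,a_{i+1},\dots,a_d),\qquad a_{i+1}\in A_{i+1},\dots,a_d\in A_d .
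\end{equation}
An \emph{answer} attaches an $i$-label to every opened $i$-line, $i\in[d]$. It is \emph{accepted} if two conditions hold:
\begin{itemize}
\item any two opened lines give equal values to their common point, if they have one;
\item the values given by the $d$-lines to the variables of the drawn clauses lie in $\{0,1\}$ and satisfy these clauses.
\end{itemize}
Draw $M$ independent tests, independently of $\phi$. The family $\mathcal{S}_g$ consists of $[N]$ and, for each accepted answer to the $g$th test, the union of the sets $\phi(\lambda)$ over the labels of this answer.

Give each $i$-line $L$ the weight $w(L)=w_i$. A test opens at most $t^{d-1}$ lines with $i=1$, and at most $3Rt^{d-2}$ lines for each $i\geq2$. So the total weight of the opened lines is at most
$$B=t^{d-1}w_1+3Rt^{d-2}(w_2+\dots+w_d),$$
which is of the stated order. As $q^{D_i}\leq2^{w_i}$, there are at most $d2^B$ labels and at most $2^B$ answers to each test. The bound on the running time follows. Finally, let $s$ be the total weight of all lines of $\Gamma$. Since $|\Gamma|\leq4^d\nu$, we get $s=\sum_iw_i|\Gamma|/(2D_i)=O(\nu\log\nu)$.

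\emph{Proof of (i).} Fix a satisfying assignment. By interpolation, it extends to a polynomial $P$ on $\mathbb{F}_q^d$ whose degree in the $i$th variable is less than $D_i$. Attach to every line $L$ the label $\lambda(L)$ obtained by restricting $P$ to $L$. This yields an accepted answer to each test. Let $\pmb{x}$ consist of the corresponding elements.

Let $Y_{Lj}$ be the number of tests $g\in G_j$ that open $L$. Then $y_{(u,j)}(\pmb{x})\leq\sum_{L:\,u\in\phi(\lambda(L))}Y_{Lj}$, and hence
\begin{equation}
\label{wbound}
W(\pmb{x})\leq\sum_Lw(L)\max_jY_{Lj}.
\end{equation}
If $h=1$, then $Y_{Lj}\leq1$ and $W(\pmb{x})\leq s$. In general, $Y_{Lj}$ is binomial with parameters $h$ and $\pi_L$, where $\pi_L$ is the probability that a test opens $L$. By Jensen's inequality,
$$\E\big[\max_jY_{Lj}\big]\leq\ln\sum_j\E\big[e^{Y_{Lj}}\big]\leq\ln M+(e-1)h\pi_L .$$
The sum $\sum_Lw(L)\pi_L$ is the expected weight opened by one test, so it is at most $B$. Taking expectations in~(\ref{wbound}) proves~(i).

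\emph{Proof of (ii).} Call $T\subseteq[N]$ \emph{small} if $|T|\leq N/2$, and let $\mathcal{L}(T)=\{\lambda:\phi(\lambda)\subseteq T\}$. For a fixed small $T$, the events $\lambda\in\mathcal{L}(T)$ are independent, and their probabilities add up to at most $\sum_iq^{D_i}2^{-w_i}\leq1/8$. Thus $|\mathcal{L}(T)|\geq N$ has probability at most $8^{-N}$. Except with probability $4^{-N}$, we therefore have
\begin{equation}
\label{list}
|\mathcal{L}(T)|<N\quad\text{for all small }T .
\end{equation}
Fix $\phi$ with this property, and fix a small $T$. Say that $T$ \emph{passes} a test if some accepted answer uses only labels from $\mathcal{L}(T)$. Thus $T$ passes the $g$th test exactly when it contains a member of $\mathcal{S}_g$. We claim that
\begin{equation}
\label{pass}
\Pr[T\text{ passes a random test}]\leq2N^{-4}.
\end{equation}

Two distinct $i$-labels agree at fewer than half of the points of $[2D_i]$. For $i\geq2$, they agree on all of $A_i$ with probability at most $2^{-t}=N^{-6}$. By~(\ref{list}), the following holds except with probability $N^{-4}$: for every $i\geq2$, distinct $i$-labels in $\mathcal{L}(T)$ differ somewhere on $A_i$. Condition on sets $A_2,\dots,A_d$ with this property. The clauses of the test remain independent and uniform.

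The opened 1-lines are $(*,a_2,\dots,a_d)$ with $a_i\in A_i$, and they do not depend on the clauses. They can be labeled from $\mathcal{L}(T)$ in at most $N^{t^{d-1}}$ ways. Consider one such labeling $\omega$. We extend it, for $i=2,\dots,d$ in turn, to the lines of the form~(\ref{lines}) for \emph{all} variables $\pmb{b}$ of $\psi$. For each $a_i\in A_i$, the $i$-line~(\ref{lines}) meets the $(i-1)$-line
$$(b_1,\dots,b_{i-2},*,a_i,\dots,a_d)$$
at the point $(b_1,\dots,b_{i-1},a_i,\dots,a_d)$. Suppose that all these $(i-1)$-lines have been labeled, and that some $i$-label in $\mathcal{L}(T)$ matches their values at the intersection points. This label is unique by the choice of $A_i$, and we attach it to the $i$-line. In every other case the $i$-line stays unlabeled. At the end, declare a variable true if its $d$-line is labeled and gives it the value~1, and false otherwise. The resulting truth assignment $\chi_\omega$ does not depend on the drawn clauses.

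Now take an accepted answer with labels in $\mathcal{L}(T)$, and let $\omega$ be its labeling of the 1-lines. If an $i$-line is opened, then so are the $(i-1)$-lines used above to label it. By induction on $i$, the answer coincides with the extension of $\omega$ on all opened lines. Hence $\chi_\omega$ satisfies all $R$ drawn clauses. Since $\psi$ is far, this happens for some $\omega$ with probability at most
$$N^{t^{d-1}}e^{-\zeta R}\leq N^{-4},$$
and~(\ref{pass}) follows.

The tests are independent, so $T$ passes at least $N$ of them with probability at most $(2MN^{-4})^N\leq(2/N^2)^N$. There are at most $2^N$ small sets. Altogether, the conclusion of~(ii) fails with probability at most $4^{-N}+(4/N^2)^N<0.1$.
\end{proof}

By \emph{basic problems} we will mean \textsc{Representatives Selection}, \textsc{Spanning Tree}, \textsc{Shortest Path}, \textsc{Assignment} and \textsc{Minimum $s$-$t$ Cut}. The first one embeds into the others in a standard way, with auxiliary edges of cost~0 under all scenarios.
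\begin{itemize}
\item For trees and paths, take nodes $o_0,\dots,o_M$. For each element of group $g$, join $o_{g-1}$ to $o_g$ by a new path of two edges, of which the first is auxiliary and the second represents the element. The terminals are $o_0$ and $o_M$, and the graph is series-parallel.
\item For assignments, put one node per element on the right. On the left, put one node per group, joined to its elements, and $n-M$ further nodes, joined to all elements by auxiliary edges.
\item For cuts, take $M$ internally disjoint paths between the terminals, where the edges of the $g$th path represent the elements of group $g$.
\end{itemize}
In each case, every feasible solution contains an element of every group, and every choice of one element per group can be completed to a feasible solution by auxiliary edges.

Let $M=N$, and consider any basic problem. If $\psi$ is far, then Lemma~\ref{lemmain}(ii), (\ref{sandw}) and~(\ref{defw}) give $\OPT>\alpha/2$ with probability at least $0.9$. If $\psi$ is satisfiable, then $\OPT\leq W(\pmb{x})/N$ for the vector $\pmb{x}$ from Lemma~\ref{lemmain}(i). Therefore, comparing the value of a $\rho$-approximate solution with $\alpha/2$ distinguishes the two cases, provided that with probability at least $0.9$
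\begin{equation}
\label{gap}
\rho\,W(\pmb{x})\leq\alpha N/2 .
\end{equation}
The error probability can be reduced by repetition. In the proofs below, $\nu$ is assumed to be sufficiently large.

\begin{thm}
\label{thmpoly}
Consider ROBF for any basic problem and any fixed $\alpha\in(0,1]$.
\begin{enumerate}
\item[(a)] Under rETH, there is no randomized polynomial $O(\sqrt K/\log^{3+\epsilon}K)$-approximation algorithm for any $\epsilon>0$.
\item[(b)] If ${\rm NP}\not\subseteq\bigcap_{\delta>0}{\rm BPTIME}(2^{n^\delta})$, then for some constant $C$ there is no randomized polynomial $O(\sqrt K/\log^CK)$-approximation algorithm.
\end{enumerate}
\end{thm}
\begin{proof}
Take $M=N$ and $h=1$. Then $\sqrt K=N$, $\log_2K=2r$, and $W(\pmb{x})\leq s=O(\nu\log\nu)$ in the satisfiable case.

(a) Choose $\eta>0$ with $(3+\epsilon)(1/3-\eta)>1$. Apply Lemma~\ref{lemmain} with
$$d=2,\qquad r=\lceil\nu^{1/3-\eta}\rceil,\qquad D_1=\lceil\sqrt{\nu r}\rceil,\qquad D=\lceil\sqrt{\nu/r}\rceil .$$
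We have $s=o(r^{3+\epsilon})$, so a ratio $\rho=O(N/r^{3+\epsilon})$ satisfies~(\ref{gap}). Moreover, $B=O(r^{3/2}\sqrt\nu\log\nu)=O(\nu^{1-\eta})$. Building the instance and running a polynomial algorithm on it takes time $2^{O(\nu^{1-\eta})}$, which contradicts rETH.

(b) Suppose that such an algorithm exists for every $C$. Given $d\geq2$, take
$$r=\lceil\nu^{1/(2d^2)}\rceil,\qquad D_1=D=\lceil\nu^{1/d}\rceil,\qquad C=2d^2+1 .$$
Then $s=o(r^C)$, so~(\ref{gap}) holds, and $B=O(\nu^{2/d})$. Hence 3-SAT is decided in randomized time $2^{O(\nu^{2/d})}$. As $d$ is arbitrary, NP is contained in ${\rm BPTIME}(2^{n^\delta})$ for all $\delta>0$.
\end{proof}

These instances have $z(\mathcal{F})=\sqrt K$. So, as a function of $z(\mathcal{F})$ alone, the ratio obtained in~\cite{GGKZ23} is optimal up to a polylogarithmic factor. They also have $\log|I|=(\log K)^{O(1)}$.

We next use larger blocks. This decreases the number of scenarios by a factor of about $\nu$ and has little effect on the gap.

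\begin{thm}
\label{thmtime}
Assume rETH, and consider ROBF for any basic problem and any fixed $\alpha\in(0,1]$. Let $\sigma\in[0,1/2)$, $\epsilon\in(0,1-2\sigma)$ and $\delta>0$. No randomized $O(K^\sigma)$-approximation algorithm runs in time $|I|^{O(K^{1-2\sigma-\epsilon})}$, even on instances with $\log|I|\leq K^\delta$.
\end{thm}
\begin{proof}
Fix an integer $d>\max\{6/\epsilon,2/\delta\}$ and let $D_1=D=\lceil\nu^{1/d}\rceil$. Let $h$ be the power of two in $(\nu/2,\nu]$. Let $M=N$ be the smallest power of two such that
$$K=N^2/h\geq\nu^{(1+4/d)/(1-2\sigma)} .$$
Then $K\geq\nu\geq h$, so $N\geq h$ and $h$ divides $M$. Furthermore,
$$r=\Theta(\log\nu),\qquad K^{1-2\sigma}=\Theta(\nu^{1+4/d}),\qquad N=\sqrt{hK}=\Theta(K^\sigma\nu^{1+2/d}).$$
Lemma~\ref{lemmain} gives $B\leq\nu^{1/d}(\log\nu)^{O(1)}$. If $\psi$ is satisfiable, then Markov's inequality shows that, with probability at least $0.9$,
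$$W(\pmb{x})\leq10(s\ln M+2hB)\leq\nu^{1+1/d}(\log\nu)^{O(1)}=o(N/K^\sigma).$$
So~(\ref{gap}) holds for $\rho=O(K^\sigma)$. The instance has $\log|I|\leq\nu^{2/d}\leq K^\delta$. The logarithm of the total running time is
$$O\big(\nu^{2/d}K^{1-2\sigma}K^{-\epsilon}\big)=O\big(\nu^{1+6/d-\epsilon}\big).$$
Since $6/d<\epsilon$, this contradicts rETH.
\end{proof}

In \textsc{Selection}, a solution may avoid most of the groups. The same construction then gives a smaller exponent.

\begin{prop}
\label{propsel}
Under rETH, ROBF for \textsc{Selection} has no randomized polynomial $O(K^{1/3}/\log^{3+\epsilon}K)$-approximation algorithm for any $\epsilon>0$.
\end{prop}
\begin{proof}
Use the parameters from the proof of Theorem~\ref{thmpoly}(a), except that $M=N^2$, and require $M$ elements to be chosen. Now $K=N^3$. In the satisfiable case, there is still a solution with $W(\pmb{x})\leq s$. Assume that the conclusion of Lemma~\ref{lemmain}(ii) holds, and let $\pmb{x}$ be any feasible solution. If it meets at least $N$ groups, then $W(\pmb{x})>N/2$. Otherwise it has more than $N$ elements in some group $g$. Their sets are nonempty, so $W(\pmb{x})\geq\sum_uy_{(u,g)}(\pmb{x})>N$. The rest of the argument is unchanged.
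\end{proof}

\section{Matching approximation algorithms for the ROBF problem}
\label{secalg}

In this section, $\pmb{x}^\circ\in\mathbb{X}$ is a minimizer of the upper expectation, $\pmb{y}^\circ=\pmb{y}(\pmb{x}^\circ)$ and $E^\circ=\UE(\pmb{y}^\circ)$. By~(\ref{sandw}),
\begin{equation}
\label{lb}
E^\circ\leq\OPT/\alpha .
\end{equation}

The first algorithm relies on deterministic pipage rounding~\cite{CCPV11,HO14}, which provides the following guarantee. Let $\Phi$ be a polynomially computable function on the base polytope of a matroid. Assume that $\Phi$ is concave on every segment parallel to a difference $\pmb{e}_i-\pmb{e}_j$ of two unit vectors. Then, for any point $\bar{\pmb{x}}$ of the polytope, a vertex $\hat{\pmb{x}}$ with $\Phi(\hat{\pmb{x}})\leq\Phi(\bar{\pmb{x}})$ can be found in polynomial time.

\begin{thm}
\label{thmmat}
For every matroidal problem, ROBF is approximable within $\lceil\sqrt K\rceil+1/\alpha$ in deterministic polynomial time.
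\end{thm}
\begin{proof}
Let $\mu=\max\{v_kc_{ke}:k\in[K],\,x^\circ_e=1\}$. By~(\ref{plaus}), $\mu\leq E^\circ$. The algorithm tries all of the at most $nK$ candidates for $\mu$ and keeps the best solution found, so we may assume that $\mu$ is known.

Minimize $\UE(\pmb{y}(\pmb{x}))$ over the base polytope, with $x_e=0$ whenever $\max_kv_kc_{ke}>\mu$. After adding one variable per focal set, this is a linear program with a polynomial separation oracle, so it is polynomially solvable~\cite{GLS88}. Let $\bar{\pmb{x}}$ be its optimal solution, $\bar{\pmb{y}}=\pmb{y}(\bar{\pmb{x}})$ and $Z=\UE(\bar{\pmb{y}})$. As $\pmb{x}^\circ$ is feasible, $\Lambda=\max\{\mu,Z\}\leq E^\circ$. If $\Lambda=0$, then every base formed of the remaining elements has cost zero. Otherwise, put $\kappa=\lceil\sqrt K\rceil$ and $\lambda=\Lambda/\kappa$.

Define $\beta_F=\sum_{k\in F}1/v_k$. Exchanging the order of summation gives
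\begin{equation}
\label{sumbeta}
\sum_{F\in\mathcal{F}}m(F)\beta_F=\sum_{k\in[K]}\frac1{v_k}\sum_{F\ni k}m(F)=K .
\end{equation}
For $\pmb{x}\in[0,1]^n$, let
\begin{align*}
V_k(\pmb{x})&=(y_k(\pmb{x})-\bar y_k)^2+\sum_{e\in[n]}c_{ke}^2x_e(1-x_e),\\
\Phi(\pmb{x})&=\alpha\Big(Z+\frac{\lambda K}2+\frac1{2\lambda}\sum_{F\in\mathcal{F}}\frac{m(F)}{\beta_F}\sum_{k\in F}V_k(\pmb{x})\Big)+(1-\alpha)\LE(\pmb{y}(\pmb{x})).
\end{align*}
Along $\pmb{e}_i-\pmb{e}_j$, the quadratic term of $V_k$ has the coefficient $(c_{ki}-c_{kj})^2-c_{ki}^2-c_{kj}^2\leq0$. The function $\LE$ is concave as well. So pipage rounding yields $\hat{\pmb{x}}\in\mathbb{X}$ with $\Phi(\hat{\pmb{x}})\leq\Phi(\bar{\pmb{x}})$.

For each focal set $F$,
$$\max_{k\in F}y_k(\hat{\pmb{x}})\leq\max_{k\in F}\bar y_k+\Big(\sum_{k\in F}V_k(\hat{\pmb{x}})\Big)^{1/2}\leq\max_{k\in F}\bar y_k+\frac{\lambda\beta_F}2+\frac1{2\lambda\beta_F}\sum_{k\in F}V_k(\hat{\pmb{x}}).$$
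Together with~(\ref{sumbeta}), this shows that $\HA(\hat{\pmb{x}})\leq\Phi(\hat{\pmb{x}})$.

It remains to bound $\Phi(\bar{\pmb{x}})$. Every element in the support of $\bar{\pmb{x}}$ has $c_{ke}\leq\mu/v_k$, so $V_k(\bar{\pmb{x}})\leq\mu\bar y_k/v_k$. Hence $\sum_{k\in F}V_k(\bar{\pmb{x}})\leq\mu\beta_F\max_{k\in F}\bar y_k$. Using $\LE(\bar{\pmb{y}})\leq Z$, we obtain
$$\Phi(\bar{\pmb{x}})\leq Z+\alpha\Big(\frac{\lambda K}2+\frac{\mu Z}{2\lambda}\Big)\leq\Lambda+\alpha\Lambda\Big(\frac K{2\kappa}+\frac\kappa2\Big)\leq(1+\alpha\kappa)E^\circ .$$
By~(\ref{lb}), the right-hand side is at most $(\kappa+1/\alpha)\OPT$.
\end{proof}

The second algorithm trades time for accuracy and works for an arbitrary set $\mathbb{X}$. It rests on the observation that a short sequence of scenario indices can encode useful upper bounds on all $K$ costs of $\pmb{x}^\circ$.

\begin{thm}
\label{thmred}
Suppose that the min-max version of~(\ref{nom}) with at most $K+1$ scenarios has a $\gamma$-approximation algorithm. Then, for each $\tau\in[K]$, ROBF can be approximated within
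$$\frac{5\gamma}\alpha\sqrt{\frac K\tau}$$
using $(K+1)^\tau|I|^{O(1)}$ time and calls to this algorithm on instances of polynomial size.
\end{thm}
\begin{proof}
If $E^\circ=0$, then one call with the original scenarios returns a solution of cost zero. Otherwise, $E^\circ$ lies between the least positive number $v_kc_{ke}$ and the sum of all costs. By trying polynomially many powers of two, we may assume that we know $\Lambda\in[E^\circ,2E^\circ]$. Put $\Delta=\Lambda/\tau$.

For $\pmb{\theta}\in\mathbb{R}_+^K$, write $\theta_F=\max_{k\in F}\theta_k$. Let $U_k=U_k(\pmb{\theta})$ be the unique solution of
\begin{equation}
\label{cap}
\sum_{F\ni k}m(F)\max\{U_k-\theta_F,0\}=\Delta .
\end{equation}
Then $U_k>\theta_k$, and raising $\theta_k$ to $U_k$ increases $\UE(\pmb{\theta})$ by exactly $\Delta$.

Consider the following process. Start from $\pmb{\theta}=\pmb{0}$. As long as some $k$ satisfies $y_k^\circ>U_k(\pmb{\theta})$, raise $\theta_k$ to $U_k(\pmb{\theta})$. The inequality $\pmb{\theta}\leq\pmb{y}^\circ$ is preserved, so $\UE(\pmb{\theta})\leq E^\circ\leq\tau\Delta$ throughout. The process thus stops after at most $\tau$ steps, with
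\begin{equation}
\label{final}
\UE(\pmb{\theta})\leq E^\circ\qquad\text{and}\qquad y_k^\circ\leq U_k\quad\text{for all }k\in[K].
\end{equation}
The final vector $\pmb{\theta}$ is determined by the sequence of chosen indices. The algorithm enumerates all such sequences, of which there are at most $(K+1)^\tau$, and keeps the best solution found. Each step solves one piecewise linear equation and multiplies a common denominator of the entries of $\pmb{\theta}$ by a number of polynomial length. So all the numbers have polynomial size. From now on, we assume that~(\ref{final}) holds.

For each focal set $F$, let $F'=\{k\in F:U_k>2\theta_F\}$ and $\beta_F=\sum_{k\in F'}U_k$. If $k\in F'$, then $U_k\leq2(U_k-\theta_F)$. Summing~(\ref{cap}) over $k$ therefore gives
\begin{equation}
\label{sumbeta2}
\sum_{F\in\mathcal{F}}m(F)\beta_F\leq2K\Delta .
\end{equation}
Define $g_F(\pmb{y})=\beta_F^{-1}\sum_{k\in F'}U_ky_k$, with $g_F=0$ if $F'=\emptyset$, and let $g=\sum_Fm(F)g_F$. Since $g_F(\pmb{y})\leq\max_{k\in F}y_k$, we have $g(\pmb{y}^\circ)\leq E^\circ\leq\Lambda$. Consequently, the min-max problem
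$$\min_{\pmb{x}\in\mathbb{X}}\ \max\Big\{\frac{y_1(\pmb{x})}{U_1},\dots,\frac{y_K(\pmb{x})}{U_K},\frac{g(\pmb{y}(\pmb{x}))}\Lambda\Big\},$$
which has $K+1$ nonnegative linear scenarios, has optimal value at most~1. Let $\hat{\pmb{x}}$ be a $\gamma$-approximate solution to it and $\hat{\pmb{y}}=\pmb{y}(\hat{\pmb{x}})$. Then $\hat y_k\leq\gamma U_k$ for all $k$, and $g(\hat{\pmb{y}})\leq\gamma\Lambda$. Treating $F\setminus F'$ and $F'$ separately, we get
$$\max_{k\in F}\hat y_k\leq2\gamma\theta_F+\Big(\sum_{k\in F'}\hat y_k^2\Big)^{1/2}\leq2\gamma\theta_F+\sqrt{\gamma\beta_Fg_F(\hat{\pmb{y}})} .$$
Multiply by $m(F)$ and sum over $F$. The Cauchy--Schwarz inequality, (\ref{final}) and~(\ref{sumbeta2}) yield
$$\UE(\hat{\pmb{y}})\leq2\gamma E^\circ+\sqrt{\gamma\cdot2K\Delta\cdot\gamma\Lambda}\leq\gamma\Big(2+2\sqrt{2K/\tau}\Big)E^\circ\leq5\gamma\sqrt{K/\tau}\,E^\circ .$$
The theorem follows from~(\ref{sandw}) and~(\ref{lb}).
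\end{proof}

\begin{cor}
\label{cormat}
For every matroidal problem and every $\sigma\in(0,1/2)$, ROBF has a randomized $O(K^\sigma)$-approximation algorithm running in time $2^{O(K^{1-2\sigma}\log^3K)}|I|^{O(1)}$.
\end{cor}
\begin{proof}
Min-max matroidal problems have a randomized polynomial algorithm with $\gamma=O(\log K)$~\cite{CVZ10}. Apply Theorem~\ref{thmred} with $\tau=\min\{K,\lceil K^{1-2\sigma}\log^2K\rceil\}$.
\end{proof}

By Theorem~\ref{thmtime}, the exponent $1-2\sigma$ cannot be decreased under rETH, even for \textsc{Spanning Tree}.

Nearly the same picture holds for \textsc{Shortest Path}. Its min-max version is approximable within $O(\log n\log K)$, in polynomial time for graphs of bounded treewidth and in quasi-polynomial time for all graphs~\cite{LXZ24}. Theorem~\ref{thmred} with $\tau=1$ gives the ratio $O(\sqrt K\log n\log K)$ within the same time bounds. With $\tau$ as in Corollary~\ref{cormat}, it gives the ratio $O(K^\sigma\log n)$ at an additional factor of $2^{O(K^{1-2\sigma}\log^3K)}$ in the time. The instances in Section~\ref{sechard} are series-parallel and have $\log|I|\leq K^\delta$. Hence, for graphs of bounded treewidth, the exponents $1/2$ and $1-2\sigma$ are again optimal under rETH.

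\section{Extension to the possibilistic model}
\label{secpos}

In the possibilistic model of~\cite{GGKZ23}, the focal sets are fuzzy. It is shown there that this model reduces in polynomial time to~(\ref{robf}) with the same scenarios, by replacing each fuzzy set with its level sets. Thus the algorithms from Section~\ref{secalg} apply to it directly.

The simplest case is a single fuzzy focal set, that is, a possibility distribution $\pi:[K]\to(0,1]$ with maximum~1. The corresponding crisp focal sets are nested, and
\begin{equation}
\label{poss}
\UE(\pmb{y})=\int_0^1\max\{y_k:\pi(k)\geq\lambda\}\,d\lambda .
\end{equation}
This case turns out to be as hard as the general one.

\begin{cor}
Theorems~\ref{thmpoly} and~\ref{thmtime} and Proposition~\ref{propsel} remain true when the evidence is a single possibility distribution.
\end{cor}
\begin{proof}
Take an instance from Section~\ref{sechard}. For each $u\in[N]$, give the scenarios of $F_u$ the possibility degree $2^{1-u}$, and multiply their costs by $2^u$. The size of the instance grows polynomially. Fix $\pmb{x}$ and let $W_u$ be the $u$th term of the sum in~(\ref{defw}), computed for the original costs. By~(\ref{poss}), the new upper expectation is
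$$\sum_{j\in[N]}m_j\max_{u\leq j}2^uW_u,\qquad\text{where } m_j=2^{-j}\text{ for }j<N\text{ and }m_N=2^{1-N}.$$
It is at least $\sum_jm_j2^jW_j\geq W(\pmb{x})$, and at most $\sum_u2^uW_u\sum_{j\geq u}m_j=2W(\pmb{x})$. So the gap shrinks by a factor of at most~2, which does not affect the proofs.
\end{proof}

Very small possibility degrees are essential here. Let $\pi_{\min}=\min_k\pi(k)$. The integrand in~(\ref{poss}) is at most $\max_k\pi(k)y_k$ divided by $\max\{\lambda,\pi_{\min}\}$. Since $v_k=\pi(k)$, we get
$$\max_k\pi(k)y_k\leq\UE(\pmb{y})\leq\big(1+\ln(1/\pi_{\min})\big)\max_k\pi(k)y_k .$$
Hence matroidal problems with $\pi_{\min}\geq K^{-O(1)}$ are approximable within $O(\log^2K)$ by a single min-max computation.

\section{Conclusions}

We have determined how well the generalized Hurwicz criterion can be approximated over spanning trees and matroid bases, in terms of the number of scenarios. Under rETH, the best polynomial-time ratio is $\sqrt K$ up to a polylogarithmic factor, and the ratio $O(K^\sigma)$ costs time $2^{K^{1-2\sigma\pm o(1)}}$. A known probability distribution permits exact optimization, and complete ignorance permits a logarithmic ratio. The intermediate states of knowledge described by belief functions are therefore much harder than both extremes, even when they come from one possibility distribution.

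Some questions remain open. For \textsc{Selection}, we have only located the optimal exponent between $1/3$ and $1/2$. For \textsc{Assignment} and \textsc{Minimum $s$-$t$ Cut}, we have proved the lower bounds but not matching upper bounds. By Theorem~\ref{thmred}, these would follow from polylogarithmic ratios for the min-max versions. Finally, our reductions are randomized and take subexponential time, and it would be interesting to know which ratios can be excluded assuming only ${\rm P}\neq{\rm NP}$.

\end{document}
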